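# The Complexity of Marginal Likelihood Evaluation for Mixture Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of evaluating the marginal likelihood of a mixture, the quantity that BIC, variational Bayes (VB) and factorized asymptotic Bayesian inference (FAB) approximate. Consider $N$ observations and $C$ analytic components of bounded dimension, possibly of different types, with data and parameters in a polylogarithmic range. We give a deterministic algorithm that computes the marginal log-likelihood to any inverse-polynomial accuracy in time $C^{O(C)}N^{1+o(1)}$. It needs no identifiability, separation or correct specification. We also prove a matching lower bound. Under the exponential time hypothesis, time $C^{o(C)}N^{O(1)}$ does not suffice, even for unit-covariance Gaussian mixtures in fixed dimension and an error of $N^{0.99}$. The same lower bound holds for the maximized likelihood, BIC, and the VB and FAB objectives. Polynomial-time evaluation thus ends at $C\asymp\log N/\log\log N$.

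## 1 Introduction

Bayesian model selection ranks models by their marginal likelihoods. For a mixture, this is a sum over $C^N$ labelings, or equivalently an integral whose mass can concentrate along a singular set. It is generally regarded as out of reach and is replaced by a surrogate.

BIC is the simplest surrogate, and singular learning theory corrects its penalty for non-regular models [4, 23]. VB gives a lower bound whose global maximum selects the number of components consistently [22]. Fujimaki and Morinaga [6] applied the Laplace method to each component given the labels. This led to the factorized information criterion and to FAB, which also selects the type of each component (see also [11]). All these criteria are justified asymptotically, and all involve a global maximization that is carried out only locally in practice. Monte Carlo estimators [8] have no efficient worst-case guarantee, and recent sampling guarantees concern data generated from the model [25].

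Guaranteed methods are expensive. Grid quadrature, enumeration of sufficient statistics [5] and algebraic expansion [16] all take a power of $N$ whose exponent grows with the number of parameters. Holonomic methods [2, 13, 19] work well on a fixed integrand, but a likelihood on continuous data has $N$ distinct transcendental factors. For fitting a univariate Gaussian mixture, as opposed to integrating over its parameters, Li and Schmidt [15] confined the exponential dependence to a factor $(C\log(1/\varepsilon))^{O(C^4)}$. The classical hardness results need a growing dimension [21] or well-resolved clusters spread over a large range [18].

This paper asks what a surrogate saves in the setting of [6], where the component dimension is fixed and $N$ is large. In the worst case, it saves at most a constant in the exponent. There are two contributions.

**Evaluation by a Recurrence.** On small parameter cells, the integrand is accurately the $N$-th power of one polynomial of degree $O(\log N)$. The integrals of successive powers obey a linear recurrence of dimension $(\log N)^{O(m)}$, where $m$ is the number of parameters. Its initial values factorize into one-dimensional integrals. This gives time $N(C\log N)^{O(m)}$ for data and parameters of polylogarithmic range (Theorem 5).

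**A Matching Lower Bound.** We encode a formula with $k$ clauses in a Gaussian mixture with $O(k/\log k)$ components in dimension 15. The data are a slight perturbation of a single standard Gaussian. Under the exponential time hypothesis (ETH), a factor $C^{\Omega(C)}$ is unavoidable (Theorem 10).

For components of bounded dimension, these results have three consequences.

1. The marginal likelihood, the posterior over heterogeneous models, and posterior samples can be computed in time $N^{1+o(1)}$ when $C=o(\log N/\log\log N)$.
2. Polynomial time is possible for $C=O(\log N/\log\log N)$. Under ETH, it is impossible for any asymptotically larger range.
3. Under ETH, globally maximizing BIC, VB or FAB, even crudely, has the same $C^{\Theta(C)}$ cost as evaluating the marginal likelihood accurately.

## 2 Preliminaries

We follow the notation of [6]. A model $M=(C,S_1,\dots,S_C)$ specifies a mixture
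$$p(x|\theta)=\sum_{c=1}^C\alpha_cp_c(x|\phi_c),$$
where component $c$ has type $S_c$ and a parameter $\phi_c$ in a box $\Phi_c\subset\mathbb R^{\mathcal D_c}$. Let $m=C-1+\sum_c\mathcal D_c\ge1$. Under the prior, $\alpha$ is Dirichlet$(a_1,\dots,a_C)$, each $\phi_c$ has density $\pi_c$, and these variables are independent. The data $x^N=x_1,\dots,x_N$ are arbitrary, with $N\ge3$. Our target is
$$p(x^N|M)=\int\prod_{n=1}^Np(x_n|\theta)\,p(\theta|M)\,d\theta .$$

Let $\varepsilon\in(0,1/2)$ be the accuracy and put $\ell=\log(N/\varepsilon)$. Time is counted in bit operations. The *polydisc of radius $\rho$* around a point consists of the complex vectors within $\rho$ of it in every coordinate. For a given integer $R\ge2$, we make two assumptions.

**A1.** The sides of $\Phi_c$ have length at most $R$, and $1/R\le a_c\le R$. Around every point of $\Phi_c$, the functions $\log\pi_c$ and $\log p_c(x_n|\cdot)$ extend holomorphically to the polydisc of radius $1/R$, with modulus at most $R$.

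**A2.** The box endpoints and the $a_c$ are rationals of $(R\ell)^{O(1)}$ bits. The functions in **A1** can be evaluated to $b$ bits, at a $b$-bit point, in time $(mRb\ell)^{O(1)}$.

Both examples of [6] qualify. For a Gaussian component, let $\phi=(\mu,U)$, where $U$ is the Cholesky factor of the precision matrix. Up to a constant, the log-density is $\sum_i\log U_{ii}-|U(x-\mu)|^2/2$. For a polynomial curve of fixed maximal degree, it is $\log\tau-\tau^2(y-\sum_j\beta_jx^j)^2/2$.

Suppose that the data and parameters are bounded by $(\log N)^{O(1)}$, that $U_{ii}$ and $\tau$ are at least $(\log N)^{-O(1)}$, and that the inputs have polylogarithmic bit length. In fixed dimension the assumptions then hold with $R=(\log N)^{O(1)}$, for uniform or truncated conjugate priors. The density $\pi_c$ may be given unnormalized, since Theorem 5 also computes its normalizer.

## 3 Polynomial Representation for Mixture Models

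The algorithm applies to a wider class of integrands. A real function $F$ on a box $\Theta\subset\mathbb R^m$ is *$R$-admissible* if the following hold.

- The sides of $\Theta$ have length at most $R$ and rational endpoints of $(mR\ell)^{O(1)}$ bits.
- Around each $\theta\in\Theta$, the function $F$ extends holomorphically to the polydisc of radius $1/R$, and $|F(\theta')-F(\theta)|\le N$ there.
- $F$ can be evaluated to $b$ bits, at a $b$-bit point, in time $N(mRb\ell)^{O(1)}$.

No condition is placed on the maximizers or the Hessian of $F$.

**Lemma 1.** *Under A1 and A2, there are an explicit box $\Theta$ and an $R'$-admissible function $F$, with $R'=(CR\ell)^{O(1)}$, such that*
$$(1-\varepsilon)\,p(x^N|M)\le\int_\Theta e^{F}\le p(x^N|M).$$

**Proof 1.** Use the log-odds $\lambda_c=\log(\alpha_c/\alpha_C)$ as coordinates. Their prior density is
$$\frac{\Gamma(\sum_ca_c)}{\prod_c\Gamma(a_c)}\prod_c\alpha_c^{a_c}.$$
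Let $F$ be the log-likelihood plus the log-prior, and let $\Theta=[-H,H]^{C-1}\times\prod_c\Phi_c$. The stated inequalities say that $\Theta$ has posterior probability at least $1-\varepsilon$.

Condition on the labels $z^N$, with counts $N_c$. Then $\lambda_c=\log(g_c/g_C)$ for independent $g_c\sim\mathrm{Gamma}(a_c+N_c)$. Comparison with $\mathrm{Gamma}(a_c)$ and Markov's inequality give
$$\Pr(g_c<e^{-H/2})\le2e^{-H/(2R)},\qquad\Pr(g_c>e^{H/2})\le(R+N)e^{-H/2}.$$
Hence $H=\lceil2R\log(C(R+N+2)/\varepsilon)\rceil$ suffices, whatever the labels are.

Next, move a real $\theta$ within its polydisc of radius $\rho=1/(24CR^3)$, and put $\delta=3R^2\rho=1/(8CR)$. By the Schwarz lemma on a complex line, each function in **A1** changes by at most $2R^2\rho$.

If $w$ is a probability vector and $|\delta_c|\le\delta\le1/4$, then $\sum_cw_ce^{\delta_c}$ lies within $e^\delta-1$ of one. Its principal logarithm is therefore holomorphic, with modulus at most $2\delta$. Apply this to $\sum_ce^{\lambda_c}p_c(x_n|\phi_c)$ and to $\sum_ce^{\lambda_c}$, each divided by its value at $\theta$. It follows that $\log p(x_n|\theta)$ changes by at most $4\delta$, and $\log\alpha_c$ by at most $3\delta$. So $F$ changes by at most $4N\delta+4CR\delta\le N$.

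Take $R'=\max(2H,24CR^3)$. The evaluation cost follows from **A2**. ∎

For an $R$-admissible $F$, divide each side of $\Theta$ into $2R^2$ equal parts. This gives $(2R^2)^m$ *cells* with sides at most $1/(2R)$. Parametrize a cell affinely as $\theta(u)$, with $u\in[0,1]^m$.

The next lemma truncates a Taylor series in a zero-free region, as in Barvinok's method [1]. Expanding the geometric mean of the likelihood keeps the degree logarithmic.

**Lemma 2.** *For each cell, one can compute in time $N(R\ell)^{O(m)}$ a polynomial $P$ of total degree at most $L=\lceil\log_2(64N/\varepsilon)\rceil$, with dyadic coefficients of $(m\ell)^{O(1)}$ bits, such that on $[0,1]^m$*
$$P\ge\tfrac14,\qquad\big|F(\theta(u))-F(\theta(0))-N\log P(u)\big|\le\varepsilon. \tag{1}$$

**Proof 2.** The function $f(u)=\exp\{(F(\theta(u))-F(\theta(0)))/N\}$ is holomorphic for $|u|_\infty<2$, with $e^{-1}\le|f|\le e$. For $u$ in the cube, apply Cauchy's estimate to $\zeta\mapsto f(\zeta u)$. The homogeneous part of degree $j$ has modulus at most $e2^{-j}$. Truncation at degree $L$ therefore has error at most $e2^{-L}\le\varepsilon/(20N)$.

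We compute the coefficients by forward differences of step $h$. For $|a|\le L$, the quotient $\Delta_h^af(0)/(a!\,h^{|a|})$ is an average of $\partial^af/a!$ over $[0,Lh]^m$. By Cauchy's estimate, it lies within $emL(L+1)h$ of the Taylor coefficient.

Take $\log(1/h)$ to be a sufficiently large multiple of $m\log L+\ell$. Then $(L+1)^m$ evaluations of $f$, each to $(m\ell)^{O(1)}$ bits, give a polynomial with $|P-f|\le\varepsilon/(10N)$ on the cube. Since $f\ge e^{-1}$ there, (1) follows. ∎

## 4 Recurrence-Based Bayesian Inference Algorithm

### 4.1 A Recurrence of Small Dimension

It remains to integrate $P^N$. Expanding it would produce $N^{\Theta(m)}$ terms. Instead, we remove one factor of $P$ at a time and use integration by parts to keep the degree bounded.

Reductions of this kind normally require a nonsingular hypersurface. We avoid that requirement with the auxiliary weight
$$E(u)=\exp\Big(\frac1{\kappa L}\sum_{i=1}^mu_i^L\Big),\qquad\kappa=\lceil m/\varepsilon\rceil,$$
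which satisfies $1\le E\le e^\varepsilon$ on the cube. The use of a sum of pure powers is adapted from Harvey's deformation recurrence for point counting [10]. Related deformations appear in [2, 14].

For a polynomial $X$, put
$$I_j(X)=\int_{[0,1]^m}XP^jE\,du .$$
Let $v_j$ be the vector of values $I_j(X)$ over all monomials $X$ of degree at most $(m+1)L$. Its dimension is $\binom{(m+1)L+m}{m}\le(9L)^m$.

**Lemma 3.** *There are matrices $A$ and $B$, computable in time $\ell^{O(m)}$ and with dyadic entries of $(m\ell)^{O(1)}$ bits, such that*
$$v_j=(A+jB)\,v_{j-1}\qquad(j\ge1). \tag{2}$$

**Proof 3.** Let $X$ be a monomial of degree at most $(m+1)L$. If every exponent of $X$ is at most $L$, we use
$$I_j(X)=I_{j-1}(XP), \tag{3}$$
where $\deg(XP)\le(m+1)L$.

Otherwise, write $X=u_i^{L+1}Y$ for the least possible $i$, and put $b_i=u_i(1-u_i)$. Since $b_i$ vanishes on the faces $u_i=0$ and $u_i=1$, we have $\int\partial_i(b_iYP^jE)\,du=0$. Also, $\kappa b_i\partial_iE=(u_i^L-u_i^{L+1})E$. Therefore
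$$I_j(X)=I_j\big(u_i^LY+\kappa\,\partial_i(b_iY)\big)+j\kappa\,I_{j-1}\big(b_iY\partial_iP\big). \tag{4}$$
The first argument on the right has degree less than $\deg X$. The second has degree at most $\deg X$.

Together, (3) and (4) read $v_j=Uv_j+(V+jV')v_{j-1}$, where $U$ is an integer matrix that strictly lowers the degree. Hence
$$(I-U)^{-1}=\sum_{i=0}^{(m+1)L}U^i .$$
Set $A=(I-U)^{-1}V$ and $B=(I-U)^{-1}V'$. The absolute row sums of $U$ are $O(\kappa mL)$, which gives the bound on bit lengths. ∎

### 4.2 Evaluation of the Recurrence

The recurrence may be numerically unstable. We therefore multiply its matrices exactly, using binary splitting [7].

**Lemma 4.** *$I_N(1)$ can be computed with relative error $\varepsilon$ in time $N\ell^{O(m)}$.*

**Proof 4.** Form $(A+NB)\cdots(A+B)$ in a balanced product tree. A product of $j$ consecutive factors has entries of $j(m\ell)^{O(1)}$ bits. With fast integer multiplication, each of the $O(\log N)$ levels costs $N\ell^{O(m)}$.

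The entries of the full product have $N(m\ell)^{O(1)}$ bits, and $I_N(1)\ge4^{-N}$. It thus suffices to know $v_0$ to $b=N(m\ell)^{O(1)}$ bits. Its entries factorize:
$$I_0(u^a)=\prod_{i=1}^m\ \sum_{j\ge0}\frac1{j!\,(\kappa L)^j\,(a_i+jL+1)}. \tag{5}$$
Each series needs $O(b)$ terms. The ratio of consecutive terms is a rational number of $(m\ell)^{O(1)}$ bits. So the partial sum is an entry of a product of $O(b)$ two-by-two rational matrices, and another product tree computes it within the stated time. ∎

### 4.3 Accuracy and Running Time

**Algorithm 1** (marginal likelihood)

**input:** an admissible $F$ on $\Theta$, and $\varepsilon$
**output:** an estimate of $\log\int_\Theta e^F$

1. Divide $\Theta$ into cells.
2. For each cell, compute $P$ by Lemma 2, and then $I_N(1)$ by (2) and (5).
3. Return the logarithm of $\sum_{\text{cells}}\mathrm{vol}(\text{cell})\,e^{F(\theta(0))}I_N(1)$.

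**Theorem 5.** *For every $R$-admissible $F$, the value $\log\int_\Theta e^F$ can be computed deterministically within $\pm\varepsilon$ in time $N(R\ell)^{O(m)}$. Under A1 and A2, $\log p(x^N|M)$ can be computed within $\pm\varepsilon$ in time*
$$N\big(CR\log(N/\varepsilon)\big)^{O(m)}.$$

**Proof 5.** By (1), the bound $1\le E\le e^\varepsilon$, and Lemma 4, each summand in step 3 is within a factor $e^{O(\varepsilon)}$ of the integral over its cell. The summands are positive, so the same holds for their sum. There are $(2R^2)^m$ cells, each costing $N(R\ell)^{O(m)}$. Rescaling $\varepsilon$ proves the first claim. Lemma 1 gives the second. ∎

**Corollary 6.** *Let $\mathcal D_c=O(1)$, $R=(\log N)^{O(1)}$ and $\varepsilon\ge N^{-O(1)}$. Then the time is $C^{O(C)}N^{1+o(1)}$. It is $N^{1+o(1)}$ for $C=o(\log N/\log\log N)$, and $N^{O(1)}$ for $C=O(\log N/\log\log N)$.*

**Proof 6.** The time is $N(C\log N)^{O(C)}$, which gives the last two claims. If $C\le\sqrt{\log N}$, the second factor is $N^{o(1)}$. Otherwise $\log N\le C^2$, and that factor is $C^{O(C)}$. ∎

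### 4.4 Model Selection and Sampling

**Theorem 7.** *Under A1 and A2, the posterior of $\theta$ can be sampled within total variation distance $\varepsilon$ in time $N(CR\ell)^{O(m)}$. Given a set $\mathcal S$ of component types and a uniform model prior, the posterior probabilities of all models with $C\le C_{\max}$ can be computed within a factor $e^{\pm\varepsilon}$ in time*
$$N(|\mathcal S|+1)^{C_{\max}}(C_{\max}R\ell)^{O(m_{\max})},$$
*where $m_{\max}$ is the largest number of parameters among these models.*

Here a sample is returned as a small box, in which the point is uniform.

**Proof 7.** For the second claim, apply Theorem 5 to each of the at most $(|\mathcal S|+1)^{C_{\max}}$ models.

For the first, take $F$ and $R'$ from Lemma 1. Bisect the coordinates of $\Theta$ in turn. At each step, choose a half with probability proportional to its integral, computed by Theorem 5. The Schwarz lemma gives $|F(\theta')-F(\theta)|\le NR'|\theta'-\theta|_\infty$. After $J=O(m(\ell+\log R'))$ steps, $F$ therefore varies by at most $\varepsilon$ on the remaining box. If each call has accuracy $\varepsilon/J$, the total variation error is $O(\varepsilon)$. Rescale $\varepsilon$. ∎

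### 4.5 Time-Dependent Latent Variables

Hidden Markov models were proposed as a next step in [6]. Let the labels form a Markov chain started at $z_0=1$. Suppose that the log-odds of each transition row lie in a box within $[-\log R,\log R]^{C-1}$. Suppose also that the rows have independent priors, and that these priors and the components satisfy **A1** and **A2**. Now $m=C(C-1)+\sum_c\mathcal D_c$.

**Theorem 8.** *The marginal log-likelihood of this model can be computed within $\pm\varepsilon$ in time $N(CR\ell)^{O(m)}$.*

**Proof 8.** We verify admissibility by a complex contraction argument of the kind used in [9]. All transition probabilities $A_{ij}$ are at least $\beta=1/(CR^2)\le1/4$.

Given $x^N$ and a real $\theta$, the labels form a Markov chain with kernels $K_n(i,j)\propto A_{ij}b_{nj}$, where $b_{nj}=p(x_n,\dots,x_N|z_n=j,\theta)$. Thus $K_n(i,\cdot)\ge\beta\nu_n$, where $\nu_n$ is the probability vector proportional to $b_{n\cdot}$. For complex $\theta'$,
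$$\frac{p(x^N|\theta')}{p(x^N|\theta)}=\mathbb E\prod_n\big(1+\delta_n(z_{n-1},z_n)\big).$$
Here $1+\delta_n(i,j)$ is the ratio of the values of $A_{ij}p_j(x_n|\phi_j)$ at $\theta'$ and at $\theta$. On a polydisc of radius $(CR)^{-O(1)}$, we have $|\delta_n|\le\beta/6$, and the log-prior changes by at most one.

Compute the expectation backwards, with $f_N=1$ and
$$f_{n-1}(i)=\sum_jK_n(i,j)(1+\delta_n(i,j))f_n(j).$$
Write $f_n=c_n(1+y_n)$, where $c_N=1$ and $c_{n-1}=c_n(1+\beta\,\nu_n\!\cdot y_n)$. If $|y_n|_\infty\le1/2$, then
$$|y_{n-1}|_\infty\le\frac{(1-\beta)/2+\beta/4}{1-\beta/2}=\frac12 .$$
The likelihood ratio $f_0(1)$ therefore has a holomorphic logarithm of modulus at most $\log2+N\beta\le N/2$.

Finally, the forward algorithm only adds and multiplies positive numbers, so floating-point arithmetic gives the required evaluation cost. Theorem 5 applies. ∎

## 5 Lower Bound for the Gaussian Mixture Model

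### 5.1 Statement

In this section the components are $\mathcal N(\mu_c,I)$ in $\mathbb R^{15}$. The prior is uniform on $[-1,1]^{15}$ for each $\mu_c$, and uniform on the simplex for $\alpha$. Data are *bounded* if their coordinates are $O(\log N)$-bit rationals in $[-\log N,\log N]$. Corollary 6 applies to such data.

Let $LL^*=\max_\theta\log p(x^N|\theta)$. The FAB objective of [6] is
$$\mathbb E_q\log\frac{p(x^N,z^N|\theta)}{q(z^N)}-\frac{C-1}2\log N-\sum_c\frac{\mathcal D_c}2\log\sum_nq(z_{nc}).$$
We maximize it over $\theta$ and over product distributions $q$ with $\sum_nq(z_{nc})\ge1$ for all $c$. Without a floor of this kind it is unbounded.

**Lemma 9.** *For bounded data and $C\le N/2$, each of the following lies in $[LL^*-O(C\log^2N),\,LL^*]$: the marginal log-likelihood, BIC, the maximal VB bound, and the maximal FAB objective.*

**Proof 9.** The upper bounds are immediate, and BIC equals $LL^*-\frac m2\log N$. Let $\theta^*$ attain $LL^*$, and put $q^*=p(z^N|x^N,\theta^*)$.

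Consider the set where $\alpha\ge(1-1/N)\alpha^*$ and $|\mu_c-\mu_c^*|_\infty\le N^{-2}$ for all $c$. It has prior mass $N^{-O(C)}$. On it, $p(x^N,z^N|\theta)\ge e^{-O(1)}p(x^N,z^N|\theta^*)$ for every $z^N$. Taking $q^*$ for the labels, and the prior conditioned on this set for $\theta$, gives a VB bound of at least $LL^*-O(C\log N)$. The marginal log-likelihood is at least the VB bound.

For FAB, mix both $\alpha^*$ and each factor of $q^*$ with the uniform distribution, giving the latter weight $C/N$. The floor then holds. The first term of the objective is a sum of concave functions of the factors, and each function is at least $-O(\log^2N)$ at the uniform distribution. The first term is thus at least $LL^*-O(C\log^2N)$. The penalties are $O(C\log N)$. ∎

By the sparsification lemma [12], ETH is equivalent to the following statement: for some $\delta_0>0$, no algorithm decides satisfiability of 3-CNF formulas with $k$ clauses in time $O(2^{\delta_0k})$.

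**Theorem 10.** *Assume ETH and fix $c\in(0,1)$. Consider the task of estimating $LL^*$, or any one quantity of Lemma 9, within $\pm N^{1-c}$ on bounded data.*

*(a) No algorithm does this in time $C^{o(C)}N^{O(1)}$.*

*(b) If $C_{\max}(N)\log\log N/\log N\to\infty$, no algorithm does this in time $N^{O(1)}$ for all $C\le C_{\max}(N)$.*

In the reduction, one heavy component explains almost all of the data. The first-order term of the likelihood confines the light components to prescribed sites. The second-order term forces their moments to match prescribed values. Each light component can then encode about $\log k$ Boolean unknowns through its choice of site.

Fix a formula with $k$ clauses, each with exactly three literals, where $k$ is large. Set
$$d=\lceil k^{1/14}\rceil,\qquad s=\lceil(5k)^{1/5}\rceil,\qquad K=26s,\qquad T=K+d,$$
$$\sigma=2^{-\lceil k^{0.787}\rceil},\qquad\Lambda=2^{\lceil k^{0.998}\rceil}.$$
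All $o(1)$ terms below are uniform as $k\to\infty$. We repeatedly use
$$2^{O(k^{11/14}\log k)},\ s^{O(s)}\le\sigma^{-o(1)},\qquad\sigma^{-O(sk^{0.01})},\ e^{O(\sqrt k)}\le\Lambda^{o(1)}. \tag{6}$$

### 5.2 From Formulas to Lists

Split $w\in\mathbb R^{13}$ into blocks of lengths 4, 4 and 5. Let
$$\mathcal V=\Big\{v\in\mathbb Z_{\ge0}^{13}:\sum_jv_j\le d\Big\}.$$
The polynomials
$$h_v(w)=\binom{d-\sum_jw_j}{d-\sum_jv_j}\prod_j\binom{w_j}{v_j}\qquad(v\in\mathcal V)$$
satisfy $h_v(v')=\mathbf 1\{v=v'\}$ on $\mathcal V$. They form a basis of the polynomials of degree at most $d$.

For $l=1,2$, let $\mathcal B_l$ consist of the $\tau\in\mathcal V$ that are supported in block $l$ and have coordinate sum $d$. We call these points *buckets*. There are $\Theta(d^3)$ of them. For $\tau\in\mathcal B_l$, the polynomial $h_\tau$ depends on block $l$ only.

The next lemma uses the grouping of variables from [17, 20], with groups formed by type as in [3].

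**Lemma 11.** *One can construct in polynomial time:*

- *a set $\mathcal A\subset\{0,\dots,s\}^{13}\setminus\mathcal V$ of size $O(k/\log k)$;*
- *nonempty lists $\mathcal Y_v\subset\mathbb Z^2$ of size at most $k^{0.01}$, for $v\in\mathcal A$;*
- *integers $b_\tau$, for $\tau\in\mathcal B_1\cup\mathcal B_2$.*

*All the integers have $O(k^{11/14}\log k)$ bits. The formula is satisfiable if and only if some choice of $y_v\in\mathcal Y_v$ satisfies*
$$\sum_{v\in\mathcal A}h_\tau(v)\,y_{v,l}=b_\tau\qquad(l=1,2,\ \tau\in\mathcal B_l). \tag{7}$$

**Proof 11.** Introduce a Boolean unknown for each occurrence of a variable, and two Boolean slack unknowns for each clause. This gives $5k$ unknowns. Satisfiability is equivalent to solvability of two families of equations.

1. For each clause, the sum of its three literals minus its two slacks equals one.
2. For each variable with copies $\beta_1,\dots,\beta_j$, we have $\beta_2+\dots+\beta_j=(j-1)\beta_1$.

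Each unknown occurs in at most one equation of each family.

Distribute family $l$ evenly over $\mathcal B_l$, so that each bucket receives $O(k^{11/14})$ equations. At Boolean points, the two sides of an equation differ by at most $3k$. Hence the equations in a bucket are equivalent to their single combination with multipliers $1,4k,(4k)^2,\dots$. Write this combination with its constant term $b_\tau$ on the right.

Each unknown now has one bucket $\tau_l$ and one coefficient in each family. If it is absent from a family, give it any bucket and coefficient zero. Divide the unknowns with a common pair $(\tau_1,\tau_2)$ into as few groups as possible of size at most $0.01\log_2k$. There are $O(k/\log k+d^6)=O(k/\log k)$ groups.

Give each group the address $v=\tau_1+\tau_2+(0,0,e)$, where the vectors $e\in\{1,\dots,s\}^5$ are distinct for distinct groups. Let $\mathcal Y_v$ list the group's pair of contributions to its two equations, over all its Boolean assignments. For $\tau\in\mathcal B_l$ we have $h_\tau(v)=\mathbf 1\{\tau=\tau_l\}$. So (7) is exactly the combined system. ∎

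### 5.3 From Lists to Moments

Put $C=|\mathcal A|+|\mathcal V|$. Since $|\mathcal V|=O(k^{13/14})$, we have $C=O(k/\log k)$. The components with addresses in $\mathcal V$ will absorb the moments that (7) leaves free.

For $v\in\mathcal B_l$, let $\mathcal Y_v=\{y\in\mathbb R^2:y_l=0\}$. For the other $v\in\mathcal V$, let $\mathcal Y_v=\mathbb R^2$. The set of allowed sites is
$$\Xi=\bigcup_{v\in\mathcal A\cup\mathcal V}\{v\}\times\mathcal Y_v\subset\mathbb R^{15}.$$
It contains the origin.

We identify a point $\xi=(w,y)$ with the mean $\mu=(\sigma w,\sigma^Ky)$. Give each $w_j$ weight 1 and each $y_l$ weight $K$, so that $\mu^a=\sigma^{\mathrm{wt}(a)}\xi^a$. Since $T<2K$, the monomials of weight at most $T$ are the $w^a$ with $|a|\le T$ and the $w^ay_l$ with $|a|\le d$.

Define a linear functional $\mathsf t$ on polynomials without constant term by
$$\mathsf t(w^a)=\sum_{v\in\mathcal A\cup\mathcal V}v^a\quad(0<|a|\le T),\qquad\mathsf t(w^ay_l)=\sum_{\tau\in\mathcal B_l}b_\tau\tau^a\quad(|a|\le d),$$
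and by zero on monomials of weight above $T$. By (6), $|\mathsf t(\mu^a)|\le\sigma^{1-o(1)}$. For a measure $\nu$ and $a\ne0$, define the moment error
$$e_a(\nu)=\frac{\int\mu^a\,d\nu-\mathsf t(\mu^a)}{\sqrt{a!}}.$$

Let $g_v(w)$ be the tensor Lagrange basis of the grid $\{0,\dots,s\}^{13}$. Define
$$\Psi=\sum_{j=1}^{13}\prod_{i=0}^s(w_j-i)^2+\sum_{v\in\{0,\dots,s\}^{13}}g_v(w)^2\,\Psi_v(y),$$
where
$$\Psi_v(y)=\begin{cases}\prod_{y'\in\mathcal Y_v}|y-y'|^2,&v\in\mathcal A,\\ y_l^2,&v\in\mathcal B_l,\\ 0,&v\in\mathcal V\setminus(\mathcal B_1\cup\mathcal B_2),\\ 1,&\text{otherwise.}\end{cases}$$
Then $\Psi\ge0$, and $\Psi$ vanishes on $\Xi$. It has degree $O(s)$ and weight $O(sk^{0.01})$. By (6), its coefficients as a polynomial in $\mu$ are at most $\Lambda^{o(1)}$ in modulus.

A *configuration* is a positive measure $\nu$ of total mass $\Lambda^2$ with at most $C$ atoms, all in the cube $|\mu|_\infty\le1$.

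**Lemma 12.** *(a) If the formula is satisfiable, some configuration satisfies*
$$\int\Psi\,d\nu=0,\qquad\int|\mu|\,d\nu\le1,\qquad\sum_{a\ne0}e_a^2\le\sigma^{2T+2-o(1)}.$$
*(b) If some configuration satisfies $\int\Psi\,d\nu\le1/\Lambda$ and $\sum_{0<|a|\le T}e_a^2\le\sigma^{2T+1}$, then the formula is satisfiable.*

**Proof 12.** (a) Take a solution of (7). For $v\in\mathcal V$, put
$$y_{v,l}=\sum_{\tau\in\mathcal B_l}b_\tau h_v(\tau)-\sum_{v'\in\mathcal A}h_v(v')\,y_{v',l}.$$
By (7), $y_{v,l}=0$ when $v\in\mathcal B_l$, so $y_v\in\mathcal Y_v$. Expanding $w^a$ in the basis $h_v$ gives
$$\sum_{v\in\mathcal A\cup\mathcal V}v^ay_{v,l}=\mathsf t(w^ay_l)\qquad(|a|\le d).$$
All the $|y_{v,l}|$ are bounded by some $B$ with $1\le B\le\sigma^{-o(1)}$.

Put unit mass at $(v,y_v)$ for each nonzero $v\in\mathcal A\cup\mathcal V$. Put the remaining mass $M_0=\Lambda^2-C+1$ at $(0,y_0/M_0)$. This is a configuration supported on $\Xi$, with $\int|\mu|\,d\nu\le1$. It matches $\mathsf t$ on all nonconstant monomials of weight at most $T$. For a monomial of larger weight,
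$$\Big|\int\mu^a\,d\nu\Big|\le C(\sigma sB^{1/K})^{\mathrm{wt}(a)}\le C\sigma^{T+1}s^{T+1}B^2=\sigma^{T+1-o(1)}.$$
Since $\sum_a1/a!=e^{15}$, the claim follows.

(b) We first show that, on the cube,
$$\mathrm{dist}(\xi,\Xi)^2\le\Lambda^{o(1)}\Psi(\xi), \tag{8}$$
where distance is measured in the coordinates $\xi$. Let $v$ be the grid point nearest to $w$. The first sum in $\Psi$ is at least $4^{-s}|w-v|^2$. There are three cases.

- If $g_v(w)<1/2$, then $|w-v|\ge s^{-O(s)}$, and so $\Psi\ge s^{-O(s)}$.
- If $g_v(w)\ge1/2$ and $v\notin\mathcal A\cup\mathcal V$, then $\Psi\ge1/4$.
- Otherwise, $\Psi\ge4^{-s-1}\big(|w-v|^2+\mathrm{dist}(y,\mathcal Y_v)^2\big)$, because distinct points of a finite list are at least one apart.

In the first two cases, (8) follows from $\mathrm{dist}(\xi,\Xi)\le|\xi|\le4\sigma^{-K}$. In the third it is immediate.

Move every atom $\xi$ of $\nu$ to a nearest point $\hat\xi\in\Xi$, and call the resulting measure $\hat\nu$. By (8), $\int|\xi-\hat\xi|^2d\nu\le\Lambda^{-1+o(1)}$. The moment errors of degree two give $\int|\mu|^2d\nu\le1$, and hence $\int|\xi|^2d\nu\le\Lambda^{o(1)}$.

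Let $f$ be one of the test polynomials
$$g_v(w)^2\quad(0\ne v\in\mathcal A\cup\mathcal V),\qquad h_\tau(w)\,y_l\quad(\tau\in\mathcal B_l).$$
It has weight at most $T$, and its coefficients have absolute sum $s^{O(s)}$. The assumed moment errors therefore give
$$\Big|\int f\,d\nu-\mathsf t(f)\Big|\le s^{O(s)}\sqrt{T!}\,\sigma^{1/2}=\sigma^{1/2-o(1)}.$$

Since $g_v(0)=h_\tau(0)=0$, the polynomial $f$ has no constant or linear term. Its second derivatives are at most $\Lambda^{o(1)}$ on the convex set $\{|w|_\infty\le\sigma^{-1},\ |y|\le8\sigma^{-K}\}$. This set contains $0$, $\xi$ and $\hat\xi$, because $|\hat\xi|\le2|\xi|$. Hence
$$|f(\xi)-f(\hat\xi)|\le\Lambda^{o(1)}|\xi|\,|\xi-\hat\xi|.$$
By Cauchy–Schwarz, replacing $\nu$ by $\hat\nu$ changes $\int f$ by at most $\Lambda^{-1/2+o(1)}$. Thus
$$\Big|\int f\,d\hat\nu-\mathsf t(f)\Big|\le\sigma^{1/2-o(1)}. \tag{9}$$

Take $f=g_v^2$, for which $\mathsf t(f)=1$. By (9), each of the $C-1$ nonzero addresses carries mass $1\pm\sigma^{1/2-o(1)}$. The total mass is $\Lambda^2>2C$, so address $0$ also carries mass. Since $\hat\nu$ has at most $C$ atoms, it has exactly one atom $(v,y_v)$ at each address.

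Now take $f=h_\tau y_l$, for which $\mathsf t(f)=b_\tau$. Addresses in $\mathcal V$ contribute nothing: $h_\tau$ vanishes on $\mathcal V\setminus\{\tau\}$, and $y_{\tau,l}=0$. By (9) and the mass estimates, the two sides of (7) differ by at most $\sigma^{1/2-o(1)}<1$. Both are integers, so they are equal. ∎

### 5.4 From Moments to Data

Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^{15}$ and also its density. Norms and inner products are those of $L^2(\gamma)$. The Hermite polynomials $\mathrm{He}_a$ are orthogonal, with $\|\mathrm{He}_a\|^2=a!$.

The mixing measures of the model are exactly the measures $\Lambda^{-2}\nu$, where $\nu$ is a configuration. The corresponding mixture density is $\gamma r$, where
$$r(x)=\Lambda^{-2}\int e^{x\cdot\mu-|\mu|^2/2}\,d\nu .$$
As in moment-based analyses of Gaussian mixtures [24], we expand $r$ by the Hermite generating function. Put
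$$u=\Lambda^2(r-1)=\sum_{a\ne0}\frac{\int\mu^ad\nu}{a!}\,\mathrm{He}_a,\qquad t=\sum_{a\ne0}\frac{\mathsf t(\mu^a)}{a!}\,\mathrm{He}_a .$$
Then $\deg t\le T$ and $\|t\|\le1$. The orthonormal coordinates of $u-t$ are the errors $e_a$.

Let $\psi$ be obtained from $\Psi$ by replacing each $\mu^a$ with $\mathrm{He}_a$. Since $\Psi(0)=0$, we have $\langle\psi,u\rangle=\int\Psi\,d\nu$. Finally, let $Q=[-\lceil\sqrt k\rceil,\lceil\sqrt k\rceil]^{15}$ and define
$$W=1+\Lambda^{-2}t-\Lambda^{-1}\psi,\qquad\mathcal L(\nu)=\Lambda^4\int_QW\log r\,d\gamma .$$
The data will approximate the density $W\gamma$ on $Q$.

**Lemma 13.** *If the formula is satisfiable, then $\max_\nu\mathcal L\ge\frac12\|t\|^2-\sigma^{2T+2-o(1)}$. Otherwise, $\max_\nu\mathcal L\le\frac12\|t\|^2-\frac13\sigma^{2T+1}$.*

**Proof 13.** We use two facts about any polynomial $f$ of degree $O(s)$ with $\|f\|\le\Lambda^{o(1)}$.

First, $f$ and its gradient are at most $\Lambda^{o(1)}$ on $Q$, because $|\mathrm{He}_a(x)|\le(|x|_\infty+|a|)^{|a|}$. In particular, $W=1\pm\Lambda^{-1+o(1)}$ on $Q$.

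Second, $r$ has bounded $L^4(\gamma)$ norm, uniformly in $\nu$. Hölder's inequality gives
$$\int_{Q^c}|f|(1+r)\,d\gamma\le\Lambda^{o(1)}e^{-k/8}.$$
This is smaller than every fixed power of $1/\Lambda$.

Write $\log r=r-1-\chi(r)$, where $\chi\ge0$. By the second fact,
$$\mathcal L(\nu)=\langle t,u\rangle-\Lambda\int\Psi\,d\nu-\Lambda^4\int_QW\chi(r)\,d\gamma\pm\Lambda^{-1}. \tag{10}$$

Suppose that the formula is satisfiable, and take $\nu$ from Lemma 12(a). On $Q$,
$$|r-1|\le\Lambda^{-2}e^{O(\sqrt k)}\int|\mu|\,d\nu\le\Lambda^{-2+o(1)}.$$
So $\Lambda^4W\chi(r)\le(1+\Lambda^{-1+o(1)})u^2/2$ there. Since $\|u\|\le2$, equation (10) gives
$$\mathcal L(\nu)\ge\tfrac12\|t\|^2-\tfrac12\|u-t\|^2-\Lambda^{-1+o(1)}.$$
This proves the first claim.

Now let $\nu$ be any configuration. Let $\eta$ be a polynomial of degree at most $T$ with $\|\eta\|\le1$. For $\zeta<1$, the inequality $\log((1-\zeta)r)\le(1-\zeta)r-1$ says that
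$$\chi(r)\ge\zeta(r-1)+\zeta+\log(1-\zeta).$$
Taking $\zeta=\Lambda^{-2}(t+\eta)/W$ gives, on $Q$,
$$\Lambda^4W\chi(r)\ge(t+\eta)u-\tfrac12(1+\Lambda^{-1+o(1)})(t+\eta)^2 .$$
Integrate, use the second fact, and substitute into (10):
$$\mathcal L(\nu)\le\tfrac12\|t\|^2-\langle\eta,u-t\rangle+\tfrac12\|\eta\|^2-\Lambda\int\Psi\,d\nu+\Lambda^{-1+o(1)}.$$
Choose $\eta$ to be the projection of $u-t$ onto polynomials of degree at most $T$, rescaled to norm one if its norm is larger. Then
$$\mathcal L(\nu)\le\tfrac12\|t\|^2-\tfrac12\min\Big\{1,\sum_{0<|a|\le T}e_a^2\Big\}-\Lambda\int\Psi\,d\nu+\Lambda^{-1+o(1)}.$$
If the formula is unsatisfiable, one of the hypotheses of Lemma 12(b) fails. Since $\sigma^{2T+1}=\Lambda^{-o(1)}$, the second claim follows. ∎

**Proof 10.** Fix a small $\delta>0$ and put $N_0=2^{\lceil\delta k\rceil}$. Divide $Q$ into cubes of side $\Lambda^{-5}$. At the lower corner $x$ of each cube, place a number of observations within one of
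$$N_0\Lambda^{-75}W(x)\gamma(x).$$
The sample size is $N=(1+o(1))N_0$. For large $k$ the data are bounded, and they can be written down in time $2^{O(\delta k)}$.

On $Q$ we have $|\log r|=O(\sqrt k)$ and $|\nabla\log r|\le\sqrt{15}$. Hence $W\gamma\log r$ is $\Lambda^{o(1)}$-Lipschitz there, uniformly in $\nu$, and its Riemann sum has error $\Lambda^{-5+o(1)}$. Rounding the multiplicities changes $\sum_n\log r(x_n)$ by at most $\Lambda^{75+o(1)}$, which is negligible compared with $N_0\Lambda^{-5}$. Therefore, uniformly in $\theta$,
$$\log p(x^N|\theta)=\sum_n\log\gamma(x_n)+N_0\Lambda^{-4}\big(\mathcal L(\nu)\pm\Lambda^{-1+o(1)}\big).$$

Consider the computable threshold
$$\sum_n\log\gamma(x_n)+N_0\Lambda^{-4}\Big(\tfrac12\|t\|^2-\tfrac16\sigma^{2T+1}\Big).$$
By Lemma 13, $LL^*$ lies above it if the formula is satisfiable and below it otherwise. In both cases the margin is at least
$$N_0\Lambda^{-4}\sigma^{2T+1}/7=N^{1-o(1)}.$$
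An estimate of $LL^*$ within $N^{1-c}$ therefore decides satisfiability. Since $C\log^2N=k^{O(1)}$, Lemma 9 gives the same conclusion for the other quantities.

Recall that $C=O(k/\log k)$. In case (a), $C^{o(C)}=2^{o(k)}$. In case (b), $C\le C_{\max}(N)$ for large $k$, because $\log N/\log\log N=\Theta(\delta k/\log k)$. Either algorithm would decide satisfiability in time $2^{O(\delta k)+o(k)}$, with an implied constant independent of $\delta$. For small $\delta$, this contradicts ETH. ∎

Padding the data with zero coordinates extends Theorem 10 to every fixed dimension above 15.

## 6 Summary and Future Work

For mixtures of analytic components with bounded dimension and polylogarithmic range, the marginal likelihood can be evaluated in time $C^{O(C)}N^{1+o(1)}$. Under ETH, the dependence on $C$ is optimal up to the constant in the exponent. The same barrier applies to maximum likelihood, BIC, VB and FAB. In the worst case, the cheapness of these surrogates thus rests on accepting local optima.

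These are complexity results. The algorithm has not been implemented, and its constants are large. The lower bound concerns worst-case data and is proved only from dimension 15 onward. Finding the least dimension in which the factor $C^{\Omega(C)}$ is necessary, and reducing the recurrence to a practical size, are natural next steps.
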